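# A Short Proof of the Approximation Theorem for Higher-Order Tensor RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the approximation theorem of Yu, Zheng, Anandkumar and Yue for higher-order tensor RNNs (HOT-RNNs). The theorem bounds the error of one layer in terms of its width $h$, tensor-train rank $r$ and order $p$. The original argument combines three results from approximation theory, and ours invokes none of them. We split each Fourier mode into a Taylor polynomial and a remainder, express both through products of affine functions, and sample. The statement needs two qualifications: its unspecified constant must be allowed to depend on $r$, and the case $h=r=1$ must be excluded. We prove that it is false if either qualification is dropped.

## 1. Introduction

How many hidden units does a recurrent cell need in order to represent a given dynamics? Yu et al. (2017) proposed that fewer units suffice when each unit contains a polynomial of the state, stored as a tensor train. Their main theorem concerns a function $f$ of $d$ variables with $k$ bounded derivatives and finite first Fourier moment $C_f$. It asserts that $h$ units of rank $r$ and order $p$ achieve the error

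$$
\epsilon\le\frac1h\left(C_f^2\,\frac{d-1}{(k-1)(r+1)^{k-1}}+C\,p^{-k}\right).\tag{1}
$$

Their argument chains an estimate for functional tensor trains, a multivariate polynomial approximation theorem, and Barron's theorem. It ends with a remainder term that is not estimated, and it leaves the meaning of $C$ open. The constant is written $C(k)$ and described as a spectral coefficient of $f$. In the last display of their proof, however, it is multiplied by a seminorm of the rank-$r$ truncation of $f$.

In this work we prove (1) directly and settle this ambiguity. Our contributions are the following:

- We prove (1) for all $d\ge1$, $k\ge2$ and $h,r,p\ge 1$ with $(h,r)\ne(1,1)$. The first term is exactly as stated, and $C$ is explicit and independent of $h$ and $p$. If $k=2$ or $d=1$, it is also independent of $r$.
- For $d\ge 2$ we deduce (1) from a dimension-free estimate that assumes only $C_f<\infty$. Its proof uses three lemmas of a few lines each.
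- We show that the unqualified statement is false. In general no $C$ independent of $r$ exists, and no $C$ at all exists for $h=r=1$.

## 2. Related Work

**Neural network approximation.** Barron (1993) obtained squared error $O(C_f^2/h)$ for ordinary sigmoidal units. We borrow his device of writing $f$ as an average of normalized cosines, together with Maurey's sampling argument (Pisier, 1981), and we include the proofs of both. Bresler and Nagaraj (2020) and Liao et al. (2025) improve such bounds by using depth to produce many oscillations cheaply. Here the order $p$ plays that role.

**Tensor methods.** The tensor-train estimate used by Yu et al. comes from Bigoni et al. (2016). Griebel and Harbrecht (2023) report that this analysis is incorrect, and their replacement has ranks that grow along the train. These works use one core per coordinate, whereas a HOT-RNN has one core per copy of the whole state. Meng and Yang (2020) bound the error of a related tensorized LSTM by polynomial approximation, without a rank constraint. We know of no later proof of (1).

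**Products of affine functions.** Rank-one units are the pi-sigma units of Shin and Ghosh (1991). Bringmann et al. (2018) showed that products of $2\times2$ affine matrices approximate all polynomials. Kumar (2020) showed that, over $\mathbb C$, a sum of two products of affine functions already does so. Our Lemma 5 is Kumar's idea, with an additional perturbation that keeps the factors real.

## 3. Single-Layer HOT-RNNs

**The model.** As in the original theorem, we regard the cell as a network with one hidden layer, acting on a state $x$ in a bounded box $I\subset\mathbb R^d$. Let $s=(1,x)$. Contracting $s^{\otimes p}$ with a tensor train of rank at most $r$ gives

$$
P(x)=M_1(x)\cdots M_p(x),
$$

where $M_j$ is an arbitrary $r_{j-1}\times r_j$ matrix of real affine functions, $r_0=r_p=1$ and $r_j\le r$. With $\sigma$ the logistic sigmoid, let $\mathcal F(h,r,p)$ be the set of networks

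$$
\hat f(x)=c_0+\sum_{i=1}^h c_i\,\sigma(P_i(x)),
$$

where each $P_i$ has this form.

**The error.** Let $\mu$ be a finite nonzero Borel measure on $I$. For a real target $f(x)=\int e^{i\omega\cdot x}\tilde f(\omega)\,d\omega$, put

$$
C_f=\int|\omega|_1\,|\tilde f(\omega)|\,d\omega,\qquad
\epsilon(h,r,p)=\inf_{\hat f\in\mathcal F(h,r,p)}\|f-\hat f\|_{L^2(\mu)}^2 .
$$

The error is squared, in accordance with the factor $C_f^2/h$ in (1). We write $K=256B^2\mu(I)$, where $2B$ is the longest side of $I$.

## 4. Approximation Bounds for HOT-RNNs

**Theorem 1.** *Let $f$ have bounded derivatives up to order $k\ge2$ on $I$, and let $C_f<\infty$. For every $r\ge 1$ there is a constant $C$ such that*

$$
\epsilon(h,r,p)\le\frac1h\left(C_f^2\,\frac{d-1}{(k-1)(r+1)^{k-1}}+C\,p^{-k}\right)
$$

*for all $h,p\ge1$ with $(h,r)\neq(1,1)$. If $d\ge2$, then $C$ is $C_f^2$ times a number depending only on $k$, $r$ and $K$. If $k=2$ or $d=1$, then $C$ does not depend on $r$.*

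For $d\geq 2$, this follows by choosing the parameter $m$ in the next estimate.

**Theorem 2.** *If $C_f<\infty$ and $(h,r)\ne(1,1)$, then for every integer $1\le m\le p$,*

$$
\epsilon(h,r,p)\le\frac{KC_f^2}{h}\left(\frac{m}{rp}+\frac1{m^2}\right).\tag{2}
$$

**Remarks.** The right side of (1) is undefined for $k=1$. Increasing $C$ by any positive amount turns the bound on the infimum into a bound for an actual network. Both theorems also cover the HOT-LSTM cell of Yu et al.: with zero initial memory and constant input and output gates, it computes a multiple of $\sigma(P)$.

Taking $m=\min\{p,\lceil(rp)^{1/3}\rceil\}$ in (2) gives

$$
\epsilon(h,r,p)\le\frac{3KC_f^2}{h}\Big((rp)^{-2/3}+p^{-2}\Big).
$$

A higher order therefore does reduce the width that suffices for a given accuracy. For $d\ge2$ this gain alone implies Theorem 1, and the derivatives of $f$ are not used.

*Proof sketch.* The complete proof is in Appendix A. We use the sigmoid in two regimes. With small weights, a unit outputs a sum of $r$ products of $p$ affine functions, and two such products can add up $\lfloor p/m\rfloor$ polynomials of degree $m$ in arbitrary directions. With large weights, a unit outputs a square wave with $p$ jumps.

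Each normalized Fourier mode is a bounded polynomial of degree $m$ plus a remainder. The level sets of the remainder express it as a mixture of square waves of total weight $O(1/m)$. Sampling about $hrp/m$ polynomials and $h/2$ square waves gives the two terms of (2).

## 5. Lower Bounds for HOT-RNNs

The following theorem shows that both qualifications in Theorem 1 are necessary. Nothing in this section is used in the proofs of Theorems 1 and 2.

**Theorem 3.** *Let $\mu$ be Lebesgue measure.*

*(a) For $I=[0,1]^{40}$ there are $c>0$ and a compactly supported $f\in C^{22}(\mathbb R^{40})$ with $C_f<\infty$ such that*

$$
\epsilon(h,p,p)\ge c\,p^{-16}
$$

*whenever $p$ is a sufficiently large power of $8$ and $h\le p^{1/6}$.*

*(b) For $I=[0,7]$ there is a smooth compactly supported $f$ with $\inf_p\epsilon(1,1,p)>0$.*

In (a), inequality (1) with $k=22$ and $C$ independent of $r$ would give $\epsilon(h,p,p)=O(p^{-21})$. That version therefore fails at every fixed width, even if $C$ depends on $f$. In (b), the right side of (1) tends to zero for every choice of $C$.

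Part (a) follows the standard comparison of bump functions with VC dimension (Maiorov and Ratsaby, 1999; Siegel, 2023). We use the following result of Karpinski and Macintyre (1997); see Anthony and Bartlett (1999, Theorem 8.14).

> Suppose a family of binary classifiers has $W$ real parameters and can be evaluated in $T$ steps, each an arithmetic operation, an evaluation of $\exp$, a comparison, or the output of a label. Then its VC dimension is at most an absolute constant times $W^2T^2$.

*Proof of (a).* For $\ell\ge1$, tile the slab $[2^{-\ell},2^{1-\ell}]\times[0,1]^{39}$ by $n=2^{39\ell}$ cubes $v_{\ell j}+2^{-\ell}I$. Put $p=8^\ell$ and $h=\lfloor p^{1/6}\rfloor$; smaller widths can only increase the error. With $\operatorname{sgn}0=1$, consider all the vectors

$$
\big(\operatorname{sgn}\hat f(v_{\ell j}+2^{-\ell}z)\big)_{j\le n},\qquad \hat f\in\mathcal F(h,p,p),\quad z\in I. \tag{3}
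$$

Count $z$ among the parameters, pad the inner ranks to $p$, and multiply the matrices from left to right. Then $W,T=O(hp^3)$, so the VC dimension is at most some $D=O(2^{38\ell})=o(n)$. By the Sauer–Shelah lemma, there are at most $(en/D)^D=e^{o(n)}$ vectors (3).

By Hoeffding's inequality, a uniformly random sign vector differs from a given one in fewer than $n/4$ places with probability at most $e^{-n/8}$. Hence for all $\ell$ beyond some $\ell_0$ there is a sign vector $(\xi_{\ell j})_j$ that differs from every vector (3) in at least $n/4$ places.

Fix a smooth nonzero $\psi\ge0$ supported in the interior of $I$, and define

$$
f(x)=\sum_{\ell>\ell_0}2^{-23\ell}\sum_j\xi_{\ell j}\,\psi\big(2^\ell(x-v_{\ell j})\big).
$$

The bumps have disjoint supports and the $\ell$-th term has $C^{22}$ norm $O(2^{-\ell})$, so $f\in C^{22}$. Since $|\omega|^2(1+|\omega|^2)^{-22}$ is integrable on $\mathbb R^{40}$, Cauchy–Schwarz and Plancherel give $C_f<\infty$.

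For every $\hat f$ and every $z$, we have $|f-\hat f|\ge2^{-23\ell}\psi(z)$ at $n/4$ or more of the points $v_{\ell j}+2^{-\ell}z$. Integrating over $z$ yields

$$
\|f-\hat f\|^2\ge\frac n4\,2^{-40\ell}\,2^{-46\ell}\int\psi^2=c\,2^{-47\ell}\ge c\,p^{-16}.\qquad\blacksquare
$$

Only the numbers of parameters and operations matter in this argument. It applies equally with an extra affine term in each unit, with LSTM gates, or with one polynomial core per coordinate.

*Proof of (b).* Let $f$ equal $2,4,1,3$ on $[0,1],[2,3],[4,5],[6,7]$, respectively. Every network with $h=r=1$ can be written as $\hat f=v+c\tanh A$, where $c\ge0$ and $A$ is a product of real affine functions.

Put $\eta=10^{-5}$, and call $x$ *good* if $|f(x)-\hat f(x)|\le\eta$. If the infimum were zero, some network would be good on more than two thirds of each of the four intervals. For this network $A$ is nonconstant, $v-c<1+\eta$ and $v+c>4-\eta$.

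Choose $y\in\{2,3\}$ with $G_0=|y-v|\ge\frac12$, and let $J$ be the one of the four intervals on which $f=y$. Note that $c-G_0\ge1-\eta$. Set $L=\log|A|$ and $G=|\hat f-v|=c\tanh(e^L)$. Whenever $|G-G_0|\le\eta$,

$$
\frac{dG}{dL}\ge\frac{G(c-G)}c\ge\frac12\min\{G,c-G\}\ge\frac18 .
$$

Thus $L$ is within $8\eta$ of a fixed number at all good points of $J$.

The zeros $t_i$ of $A$ cut $J$ into subintervals. One of these, say $J'$ of length $3\delta$, is more than two thirds good. It therefore contains three good points $x-\delta,x,x+\delta$, and

$$
|L(x-\delta)-2L(x)+L(x+\delta)|\le32\eta .
$$

Suppose $A$ has a zero in $I$. Then some zero lies within $21\delta$ of every point of $J'$: either an endpoint of $J'$ is a zero, or $J'=J$ and $21\delta=7$. Since $L''(t)=-\sum_i(t-t_i)^{-2}$, the second difference above has absolute value at least $1/441>32\eta$, a contradiction.

So $A$ has no zero in $I$. Then $L$ is concave on $I$, and $\hat f$ is a monotone function of $L$. Such a function cannot rise, fall and rise again, yet $\hat f$ takes values near $2,4,1,3$ in this order. $\blacksquare$

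## 6. Discussion

We proved the HOT-RNN approximation bound by sampling products of affine functions, and we showed that the two qualifications in our statement cannot be removed. The result concerns expressiveness only. The construction uses very large and very small weights, and it says nothing about training.

Two questions remain. We have not determined all pairs $(d,k)$ for which $C$ can be independent of $r$: this is possible when $k=2$ or $d=1$, and impossible for $(40,22)$, a pair we did not try to minimize. We also do not claim that the exponent $2/3$ obtained from Theorem 2 is optimal.

## Appendix A. Proof of the Approximation Bounds

The class $\mathcal F(h,r,p)$ is invariant under affine changes of variable. Centering $I$ and dividing $x$ by $B$ replaces $C_f$ by $BC_f$. After also normalizing $\mu$, we may assume that $0\in I\subset[-1,1]^d$ and $\mu(I)=1$ in A.1 and A.2.

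We use three kinds of functions:

- A *product* is a product of at most $p$ real affine functions.
- A *ridge polynomial* is a function $q(u\cdot x)$, where $q$ is a real polynomial.
- A *switch* is a function $\pm\chi(A)$, where $A$ is a product and $\chi(z)$ equals $1,\frac12,0$ for $z<0$, $z=0$, $z>0$, respectively.

Let $\mathcal S$ be the closed convex hull of the switches in $L^2(\mu)$. It is symmetric, so it contains $0$. Recall that the mean of a bounded random element of a closed convex subset of $L^2(\mu)$ lies in that subset.

### A.1 Three Lemmas

**Lemma 4 (Sampling).** *Let $F$ lie in the closed convex hull of a set $\mathcal G\subset L^2(\mu)$ whose elements have norm at most $b$. For every $n\ge0$, the distance from $F$ to the set of linear combinations of $n$ elements of $\mathcal G$ is at most $b/\sqrt{n+1}$.*

*Proof.* By continuity, assume that $F=\mathbb EZ$, where $Z$ takes finitely many values in $\mathcal G$. For independent copies $Z_i$ of $Z$,

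$$
\mathbb E\Big\|F-\frac{Z_1+\dots+Z_n}{n+1}\Big\|^2=\frac{\|F\|^2+n\,\mathbb E\|Z-F\|^2}{(n+1)^2}\le\frac{b^2}{n+1}.\qquad\blacksquare
$$

**Lemma 5 (Sums from Products).** *A sum of at most $p/m$ ridge polynomials $q_i(u_i\cdot x)$ of degree at most $m$ is a uniform limit on $I$ of differences of two products.*

*Proof.* For $\delta>0$, the polynomial $R(t)=\prod_{j=1}^m(1-j\delta t)$ changes sign $m$ times. For small $\eta$ so does each $R+\eta q_i$, which therefore splits into $m$ real linear factors. Hence $A_\eta(x)=\prod_i(R+\eta q_i)(u_i\cdot x)$ is a product, and uniformly on $I$,

$$
\lim_{\eta\to0}\frac{A_\eta-A_0}{\eta}=\sum_i q_i(u_i\cdot x)\prod_{l\ne i}R(u_l\cdot x).
$$

Now let $\delta\to0$, so that $R\to1$ uniformly on bounded sets. $\blacksquare$

**Lemma 6 (Level Sets).** *Let $\rho\in C^1[-1,1]$, and put $a=\max\rho-\min\rho$ and $V=\int_{-1}^1|\rho'|$. If $|u|_1\le1$, then*

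$$
\rho(u\cdot x)-\rho(-1)\in(a+V/p)\,\mathcal S .
$$

*Proof.* Let $N(y)$ be the number of solutions of $\rho(t)=y$. The change of variables formula gives $\int N(y)\,dy=V$ and shows that the critical values form a null set. Off a closed null set of $y$, the solutions $t_1<\dots<t_N$ are thus interior, simple and locally continuous in $y$. For such $y$, and for $\rho(t)\ne y$,

$$
\mathbf 1[\rho(t)>y]-\mathbf 1[\rho(-1)>y]=\pm\sum_{j=1}^N(-1)^j\,\mathbf 1[t>t_j].
$$

Cut the sum into $\lceil N/p\rceil$ blocks of at most $p$ consecutive indices. Up to a sign independent of $t$, a block $J$ contributes $1$ if an odd number of its $t_j$ lie below $t$, and $0$ otherwise. It therefore equals $\pm\chi\big(\prod_{j\in J}(t_j-t)\big)$, which is a switch when $t=u\cdot x$.

Integrate over $y$. For every $t$, the left side becomes $\rho(t)-\rho(-1)$. The right side becomes a mixture of switches of total weight $\int\lceil N(y)/p\rceil\,dy\le a+V/p$. $\blacksquare$

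### A.2 Proof of Theorem 2

**What the units can compute.** A sum $P$ of $r$ products is a tensor train of rank at most $r$: take $M_1$ to be a row, $M_p$ a column and the other matrices diagonal. (For $p=1$, the sum is itself affine.) As $\delta\downarrow0$, bounded convergence gives

$$
\frac{\sigma(\delta P)-\sigma(0)}{\delta\,\sigma'(0)}\to P,\qquad \sigma(-A/\delta)\to\chi(A)\qquad\text{in }L^2(\mu).
$$

In the limit, one unit thus supplies either $r$ products or one switch.

Assign $h_1=\lfloor h/2\rfloor+1$ units to products and $h_2=h-h_1$ units to switches, and put $n=\lfloor h_1r/2\rfloor\lfloor p/m\rfloor$. By Lemma 5, the closure of $\mathcal F(h,r,p)$ contains every function of the form

$$
\text{constant}+(\text{sum of }n\text{ ridge polynomials of degree}\le m)+(\text{linear combination of }h_2\text{ switches}).\tag{4}
$$

Since $(h,r)\ne(1,1)$, we have $h_1r\ge2$. Therefore

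$$
n\ge\frac{h_1r}{3}\cdot\frac p{2m}\ge\frac{hrp}{12m},\qquad h_2+1\ge\frac h2.\tag{5}
$$

**Splitting the target.** We may assume $C_f>0$. Draw $\omega$ with density $|\omega|_1|\tilde f(\omega)|/C_f$, and put $\lambda=|\omega|_1$, $u=\omega/\lambda$ and $\theta=\arg\tilde f(\omega)$. Taking real parts in the Fourier representation gives

$$
f(x)-f(0)=C_f\,\mathbb E\,g(u\cdot x),\qquad g(t)=\frac{\cos(\lambda t+\theta)-\cos\theta}{\lambda}.
$$

On $[-1,1]$ we have $|g|\le1$ and $|g'|\le 1$. Write $g=q+\rho$ as follows, with $a$ and $V$ as in Lemma 6.

- If $\lambda>m/3$, take $q=0$. Then $a\le2/\lambda\le6/m$ and $V\le2$.
- If $\lambda\le m/3$, take $q$ to be the Taylor polynomial of $g$ of degree $m$ at $0$. Since $m!\ge(m/3)^m$, we have $|\rho'(t)|\le|\lambda t|^m/m!\le|t|^m$. Thus $a\le V\le2/(m+1)$, and $|\rho|\le1$ because $\rho(0)=0$.

In both cases $|q|\le2$ and $a+V/p\le8/m$. Applying Lemma 6 and averaging over $\omega$, we obtain

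$$
f=\text{constant}+C_f\Big(Q+\frac8m\,S\Big).
$$

Here $S\in\mathcal S$, and $Q$ lies in the closed convex hull of the ridge polynomials of degree at most $m$ that are bounded by $2$ on $I$.

**Sampling.** Apply Lemma 4 to $Q$ with $n$ terms and to $S$ with $h_2$ terms. The resulting approximations have the form (4), so (5) gives

$$
\epsilon(h,r,p)\le2C_f^2\left(\frac4{n+1}+\frac{64}{m^2(h_2+1)}\right)\le\frac{C_f^2}h\left(\frac{96\,m}{rp}+\frac{256}{m^2}\right).
$$

Undoing the normalization multiplies the bound by $B^2\mu(I)$, which proves (2). $\blacksquare$

### A.3 Proof of Theorem 1

**The case $d\ge2$.** Put

$$
\tau=\min\Big\{1,\frac1{8K(k-1)(r+1)^{k-2}}\Big\},\qquad m=\lceil\tau p\rceil,\qquad \alpha=\frac\tau r,\qquad z=\frac1{(\tau p)^2}.
$$

Then $1\le m\le p$ and $m^{-2}\le z$. If $\tau p\ge1$ then $m/(rp)\le2\alpha$, and otherwise $m/(rp)\le1\le z$. Also $z\le\alpha+\alpha^{1-k/2}z^{k/2}$, as one sees by treating $z\le\alpha$ and $z>\alpha$ separately. Hence (2) gives

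$$
h\,\epsilon(h,r,p)\le KC_f^2(2\alpha+2z)\le4K\alpha\,C_f^2+2KC_f^2\,\alpha^{1-k/2}\tau^{-k}\,p^{-k}.
$$

Since $2r\ge r+1$ and $d\ge2$, the choice of $\tau$ ensures that

$$
4K\alpha\le\frac{d-1}{(k-1)(r+1)^{k-1}}.
$$

This proves (1) with $C=2KC_f^2\,r^{k/2-1}\tau^{1-3k/2}$. For $k=2$, neither $\tau$ nor $C$ depends on $r$.

**The case $d=1$.** Rescale $I$ to $[-1,1]$. The even periodic function $f(\cos\theta)=\sum_{j\ge0}b_j\cos j\theta$ has $k$ bounded derivatives, so $\Lambda=\sum_j j^{2k}b_j^2$ is finite by Parseval's identity. Let $q$ be the polynomial of degree at most $p$ with $q(\cos\theta)=\sum_{j\le p}b_j\cos j\theta$. By Cauchy–Schwarz and $k\ge2$, the total variation $V$ of $\rho=f-q$ satisfies

$$
V^2=\Big(\int_0^\pi\Big|\sum_{j>p}jb_j\sin j\theta\Big|\,d\theta\Big)^2\le\frac{\pi^2}2\sum_{j>p}j^2b_j^2\le5\Lambda\,p^{2-2k}\le5\Lambda\,p^{-k}.
$$

Since $a\le V$, Lemma 6 shows that $\rho-\rho(-1)\in2V\mathcal S$. Use (4) with $m=p$, keeping $q$ as one ridge polynomial and approximating $\rho-\rho(-1)$ by Lemma 4. This gives

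$$
\epsilon(h,r,p)\le\frac{4V^2\mu(I)}{h_2+1}\le\frac{40\,\mu(I)\,\Lambda}{h}\,p^{-k},
$$

which is (1) with $C=40\,\mu(I)\,\Lambda$, independent of $r$. $\blacksquare$
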